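\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs,enumitem}

\newcommand{\re}{\mathbb{R}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\Sym}{\mathtt{S}}
\newcommand{\cone}{\mathscr{C}}
\newcommand{\sV}{\mathscr{V}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Equation Counts for Positive Tensor Recovery]
{The Number of Equations Needed for Uniform Recovery of Positive Tensors}
\author{Claude}
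\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies how many linear equations make every positive $K$-decomposable
tensor of order $d$, dimension $n$ and length at most $r$ the only positive
$K$-decomposable solution. The set $K$ has nonempty interior in the unit sphere, and it
lies in the nonnegative orthant if $d$ is odd. Completely positive tensors are a special
case. For $r\le n^{\lfloor d/2\rfloor}$, we prove that the least number is
$rn+r^{d/\lfloor d/2\rfloor}$, up to factors depending only on $d$. Moment-SOS
relaxations of sufficiently high order attain this count, and the relaxation of lowest
order is exact with $O(drn+d^2r^3)$ suitably chosen equations. Gaussian equations follow
a different law. For even $d\ge4$, $r\le n$ and known trace, their threshold is
$r^{2-2/d}n+r^3$, again up to factors depending only on $d$.
\end{abstract}

\subjclass[2020]{Primary: 90C23, 15A69; Secondary: 90C22, 94A12.}
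\keywords{tensor recovery, completely positive, Moment-SOS relaxation, Gaussian width}

\maketitle

\section{Introduction}

Let $\Sym^d(\re^n)$ be the space of real symmetric tensors of order $d$ and dimension
$n$, where $n,d\ge2$. Consider a set
\begin{equation}\label{K}
K=\{x\in\re^n:\ \|x\|^2=1,\ c_i(x)=0\ (i\in\mathcal E),\ c_j(x)\ge0\ (j\in\mathcal I)\}
\end{equation}
given by homogeneous polynomials $c_i,c_j$. The \emph{positive $K$-decomposable} tensors
are the finite sums
\[
\mA=\lambda_1u_1^{\otimes d}+\cdots+\lambda_ru_r^{\otimes d},
\qquad \lambda_i>0,\ u_i\in K.
\]
They form a convex cone $\cone_d(K)$. The least possible $r$ is the \emph{length} of
$\mA$. The nonnegative part of the sphere gives the completely positive (CP) tensors.
The whole sphere, with $d$ even, gives sums of even powers.

Huang, Nie and Wang \cite{HNW} look for a tensor in $\cone_d(K)$ that satisfies
\begin{equation}\label{eqs}
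\langle \mF_i,\mA\rangle=b_i,\qquad i=1,\dots,m.
\end{equation}
They minimize a generic sum of squares (SOS) objective by Moment-SOS relaxations. They
prove that the solution has length at most $m$, and they observe much smaller lengths
on random instances. This produces \emph{some} short solution. When the $b_i$ are
measured from an unknown short tensor, one wants to get that tensor back. We ask how
many equations this takes.

We call $\mF_1,\dots,\mF_m$ an \emph{$r$-recovering system} if, for every
$\mA\in\cone_d(K)$ of length at most $r$ and every $\mB\in\cone_d(K)$,
\[
\langle \mF_i,\mB\rangle=\langle \mF_i,\mA\rangle\ \ (i=1,\dots,m)
\quad\Longrightarrow\quad \mB=\mA .
\]
There is no restriction on the length of $\mB$, and no genericity or separation
condition on the decomposing vectors of $\mA$. For such a system, the moment
optimization problem of \cite{HNW} returns $\mA$ for every objective. An objective that
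is linear in the tensor, such as the trace, can save at most one equation, because it
can be appended to the system. Our lower bounds therefore cover such objectives. They
make no claim about a fixed objective that involves moments of other degrees.

Throughout the paper we put
\[
e\coloneqq\lfloor d/2\rfloor .
\]
\emph{When $d$ is odd, we assume that $x_1\ge0,\dots,x_n\ge0$ are among the constraints
in \eqref{K}.} Some such assumption is needed, since for odd $d$ and the whole sphere
the cone is all of $\Sym^d(\re^n)$. We call $K$ \emph{solid} if it has nonempty interior
in the sphere.

\subsection*{Earlier work}

A dimension count shows that $2rn$ generic equations distinguish tensors of length at
most $r$ from one another. See \cite{Amir,Kiz} for results of this type. Such counts do
not exclude longer solutions, so they give no guarantee for convex methods. For
matrices, convex recovery costs only a constant factor more, for Gaussian as well as
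designed equations (see \cite{CP11,CHST}).

Less is known for $d\ge3$. The nuclear norm of a balanced flattening recovers a tensor of
rank $r$ from $O(rn^{\lceil d/2\rceil})$ Gaussian equations \cite{MHWG}. For the tensor
nuclear norm and $d=3$, the bounds of \cite{RYC} have order $r^2n$. Semidefinite
relaxations of that norm are studied in \cite{RS}, and CP tensor recovery is studied in
\cite{ZF}. With designed equations, $O(rn)$ suffice for a fixed nondegenerate tensor with
$r\le n$ \cite{SRT}, and $O(dnr^{O(\log d)})$ suffice for all tensors of rank $r$ with an
algebraic decoder \cite{FS}. The analogous question for measures, with test functions of
unrestricted degree, concerns neighborly embeddings \cite{KW,Vas}. To our knowledge, the
order of the number of equations for uniform recovery of positive tensors was not known
for any fixed $d\ge3$, for either designed or Gaussian equations.

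\subsection*{Contributions}

Below, $c_d$ and $C_d$ are positive constants that depend only on $d$.

\begin{enumerate}[label=(\roman*)]
\item If $K$ is solid and $1\le r\le n^e$, the least size $m$ of an $r$-recovering
system satisfies
\[
c_d\,(rn+r^{d/e})\ \le\ m\ \le\ 9rn+11r^{d/e}.
\]
The upper bound is achieved by Moment-SOS relaxations of an order depending only on $n$
and $d$ (Theorems~\ref{thm:upper} and \ref{thm:lower}). The exponent $d/e$ is $2$ for
every even $d$, and it is $3,\frac52,\frac73,\dots$ for $d=3,5,7,\dots$.

\item There is a system of at most $3(d+1)rn+3d^2r^3$ equations for which the relaxation
of lowest order $\lceil d/2\rceil$ recovers every tensor of length at most $r$
(Theorem~\ref{thm:first}). For fixed $d$, this is one semidefinite program of polynomial
size. For solid $K$, the count is optimal up to a factor $C_d$ if $r\le\sqrt n$, and
also if $d=3$ and $r\le n$.

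\item Let $d\ge4$ be even, $r\le n$ and $K$ solid. Then
$C_d(r^{2-2/d}n+r^3)$ Gaussian equations, together with the trace, are $r$-recovering
with high probability. With fewer than $c_d(r^{2-2/d}n+r^3)$, they are almost surely not
(Theorem~\ref{thm:gauss}).
\end{enumerate}

Thus, unlike the matrix case, the parameter count, the best equations and Gaussian
equations obey three different laws. For $d=4$ and $r=n$, the best systems have
$\Theta(n^2)$ equations, while Gaussian systems need $\Theta(n^3)$.

Section~\ref{sec:pre} fixes notation and proves two basic lemmas.
Section~\ref{sec:upper} constructs recovering systems, and Section~\ref{sec:lower} gives
the matching lower bound. Section~\ref{sec:gauss} treats random equations.

\section{Preliminaries}\label{sec:pre}

\subsection*{Notation}

The symbol $\|\cdot\|$ denotes the Euclidean or Hilbert-Schmidt norm, and
$[d]=\{1,\dots,d\}$. The letter $C$ denotes an absolute constant. Constants may change
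from line to line. The space of forms of degree $t$ in $x=(x_1,\dots,x_n)$ is $H_t$. We
identify $\mF\in\Sym^t(\re^n)$ with the form $f(x)=\langle\mF,x^{\otimes t}\rangle$ and
write $\langle f,\mA\rangle=\langle\mF,\mA\rangle$. A system is thus a list of forms in
$H_d$. Two tensors \emph{agree} on a system if they give the same value to each of its
forms. We use standard properties of the dimension of semialgebraic sets \cite{BCR}.

Let $w=(w_\alpha)_{|\alpha|\le2k}$ be a real vector labeled by monomial powers. Put
$\langle\sum p_\alpha x^\alpha,w\rangle=\sum p_\alpha w_\alpha$. The localizing matrix
$L_q^{(k)}[w]$ represents the quadratic form $p\mapsto\langle qp^2,w\rangle$ on
polynomials of degree at most $k-\lceil\deg(q)/2\rceil$. It is omitted if $\deg(q)>2k$.
The moment matrix is $M_k[w]=L_1^{(k)}[w]$; see \cite{Nie} for background. If
$L_q^{(k)}[w]\succeq0$, then for $p,h$ in this degree range the Cauchy-Schwarz
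inequality gives
\begin{equation}\label{CS}
\langle qp^2,w\rangle=0\quad\Longrightarrow\quad\langle qph,w\rangle=0 .
\end{equation}

For $k\ge\lceil d/2\rceil$ and an objective $R$, the $k$th relaxation of \cite{HNW} is
\begin{equation}\label{relax}
\left\{\begin{array}{cl}
\min&\langle R,w\rangle\\
\text{s.t.}&\langle f_i,w\rangle=b_i\ \ (i=1,\dots,m),\\
&L^{(k)}_{c_i}[w]=0\ (i\in\mathcal E),\quad L^{(k)}_{c_j}[w]\succeq0\ (j\in\mathcal I),\\
&L^{(k)}_{\|x\|^2-1}[w]=0,\quad M_k[w]\succeq0 .
\end{array}\right.
\end{equation}
The entries of $w$ of degree $d$ form a tensor $\mT(w)\in\Sym^d(\re^n)$. We say that a
system is \emph{$r$-recovering at order $k$} if, for every $\mA\in\cone_d(K)$ of length
at most $r$ and for $b_i=\langle f_i,\mA\rangle$, every feasible point of \eqref{relax}
has $\mT(w)=\mA$. Such a system is $r$-recovering. Indeed, a decomposition of any
solution in $\cone_d(K)$ gives a measure on $K$ whose moments are feasible.

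\subsection*{Flattenings}

For $\mB\in\Sym^d(\re^n)$ and $1\le t\le d$, let $U_t(\mB)\subseteq\Sym^t(\re^n)$ be the
smallest subspace with $\mB\in U_t(\mB)\otimes(\re^n)^{\otimes(d-t)}$. It consists of the
contractions of $\mB$ in the last $d-t$ slots. A form $p\in H_t$ annihilates $U_t(\mB)$
if and only if $\langle ph,\mB\rangle=0$ for all $h\in H_{d-t}$. By symmetry,
\begin{equation}\label{chain}
U_t(\mB)\subseteq U_{t-1}(\mB)\otimes U_1(\mB)\qquad(t\ge2).
\end{equation}
For $1\le t\le e$, define the form
\[
\theta_t\coloneqq\begin{cases}\|x\|^{2(e-t)}&\text{if $d$ is even},\\
(x_1+\cdots+x_n)\|x\|^{2(e-t)}&\text{if $d$ is odd}.\end{cases}
\]
It has degree $d-2t$ and is positive on $K$.

\begin{lem}\label{lem:ker}
Let $w$ be feasible for \eqref{relax}, and let $p\in H_t$ with $1\le t\le e$. If
$\langle\theta_tp^2,w\rangle=0$, then $p$ annihilates $U_t(\mT(w))$.
\end{lem}

\begin{proof}
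For even $d$, the form $\theta_tp^2$ is a positive combination of all the squares
$(x^\alpha p)^2$ with $|\alpha|=e-t$. Each of them has value zero on $w$. By \eqref{CS},
$\langle x^\alpha ph,w\rangle=0$ for all $h\in H_e$, and the products $x^\alpha h$ span
$H_{d-t}$. For odd $d$, argue in the same way with $x_i(x^\alpha p)^2$, using
$L_{x_i}^{(k)}[w]\succeq0$ and $k-1\ge e$.
\end{proof}

The next lemma bounds the dimension of a space of symmetric tensors whose flattenings lie
near a given subspace. The case $\eta=0$ is a weak form of Macaulay's growth theorem
\cite{Mac}. The proof is the entropy argument for Shearer's inequality, applied to
density matrices.

\begin{lem}\label{lem:ent}
Let $L$ be a Euclidean space of dimension $\ell\ge1$, and let $q\ge e$ and $\rho\ge1$. Let
$P$ be an orthogonal projector of rank at most $\rho$ on $L^{\otimes e}$. Suppose
$E\subseteq\Sym^q(L)$ is a subspace with
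$\|((I-P)\otimes I)\mX\|\le\eta\|\mX\|$ for all $\mX\in E$. Then
\[
\dim E\le\big(2\rho\,\ell^{\,e\eta^2}\big)^{q/e}.
\]
If $\eta=0$, then $\dim E\le\rho^{q/e}$.
\end{lem}

\begin{proof}
Assume $E\ne0$. Let $\sigma$ be the orthogonal projector of $L^{\otimes q}$ onto $E$,
divided by $\dim E$. Let $\sigma_j$ be its partial trace onto $j$ slots. By symmetry it
does not matter which slots are kept. Put $s_j=-\tr(\sigma_j\log\sigma_j)$, so that
$s_0=0$ and $s_q=\log\dim E$. Strong subadditivity \cite{LR} states that the entropies
of the partial traces of a density matrix satisfy
$s(S\cup S')+s(S\cap S')\le s(S)+s(S')$ for all sets of slots $S,S'$. Hence
$s_{j+1}+s_{j-1}\le2s_j$, and so $s_q\le(q/e)s_e$.

The hypothesis gives $\tr((I-P)\sigma_e)\le\eta^2$. The number $s_e$ is at most the
Shannon entropy of the diagonal of $\sigma_e$ in an orthonormal eigenbasis of $P$.
Therefore $s_e\le\log2+\log\rho+\eta^2\log(\ell^e)$. If $\eta=0$, then $\sigma_e$ has
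rank at most $\rho$, and $s_e\le\log\rho$.
\end{proof}

\section{Recovery by Moment-SOS relaxations}\label{sec:upper}

Our systems have two parts. The first part uses positivity to force every solution to
have a flattening of rank less than $2r$. This confines the solutions to a set of small
dimension, on which the second part separates them from $\mA$.

\begin{lem}\label{lem:force}
Let $1\le t\le e$, and let $\sV\subseteq\Sym^t(\re^n)^{2r}$ be a semialgebraic set of
dimension at most $D$. There is a system of at most $3(D+r^2)$ forms with the following
property. For every $\mA\in\cone_d(K)$ of length at most $r$, there is a set
$J\subseteq H_t$ such that:
\begin{enumerate}[label=(\alph*)]
\item if $\mB$ agrees with $\mA$ on the system, then $\langle\theta_tp^2,\mB\rangle=0$
for all $p\in J$;
\item every tuple in $\sV$ whose entries are annihilated by $J$ is linearly dependent.
\end{enumerate}
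\end{lem}

\begin{proof}
Let $s=\lfloor D/r^2\rfloor+1$. For forms $p_{ja}\in H_t$ with $j\in[s]$, $a\in[2r]$, and
for $v\in\sV$, consider the $2r\times2r$ matrices
\[
N_j(v)=\big(\langle p_{ja},v_b\rangle\big)_{a,b},\qquad j\in[s].
\]
If $v$ is linearly independent, the linear map $(p_{ja})\mapsto(N_1(v),\dots,N_s(v))$ is
surjective. Matrices of rank at most $r$ have codimension $r^2$. So the choices of
$(p_{ja})$ for which all $N_j(v)$ have rank at most $r$ form a set of codimension
$sr^2>D$. The union of these sets over all independent $v\in\sV$ has positive
codimension. Choose $(p_{ja})$ outside it, and take the system
\[
\theta_t\,p_{ja}\,p_{jb},\qquad j\in[s],\quad 1\le a\le b\le2r .
\]
It has $sr(2r+1)\le3(D+r^2)$ members.

Fix a decomposition of $\mA$ with at most $r$ vectors. Let $J$ be the set of all forms
$\sum_a\xi_ap_{ja}$, with $j\in[s]$ and $\xi\in\re^{2r}$, that vanish at these vectors.
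For $p\in J$, the form $\theta_tp^2$ lies in the span of the system and has value zero on
$\mA$. This gives (a). For each $j$, the admissible vectors $\xi$ form a space of
dimension at least $r$. If $J$ annihilates the entries of $v$, this space lies in the
left kernel of $N_j(v)$. Then all $N_j(v)$ have rank at most $r$, which gives (b).
\end{proof}

\begin{lem}\label{lem:sep}
Let $\sV\subseteq\Sym^e(\re^n)^{2r}$ be a semialgebraic set of dimension at most $D$.
There is a system of at most $D+rn+(2r)^{d/e}$ forms with the following property. Suppose
$\mA\in\cone_d(K)$ has length at most $r$, and $\mB\in\Sym^d(\re^n)$ satisfies
$U_e(\mB)\subseteq\spn v$ for some $v\in\sV$. If $\mB$ agrees with $\mA$ on the system,
then $\mB=\mA$.
\end{lem}

\begin{proof}
For fixed $v$, the tensors $\mB$ in question form a space of dimension at most
$(2r)^{d/e}$, by Lemma~\ref{lem:ent} with $\eta=0$. The tensors $\mA$ form a set of
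dimension at most $rn$. So the differences $\mB-\mA$ form a semialgebraic set of
dimension $D'\le D+rn+(2r)^{d/e}$. It is closed under positive scaling, so its unit
vectors form a set of dimension less than $D'$. Annihilating one unit vector is a
condition of codimension $D'$ on a list of $D'$ forms. Hence a generic list annihilates
none of them.
\end{proof}

\begin{thm}\label{thm:upper}
There is an order $k_0$, depending only on $n$ and $d$, such that for every $r\ge1$ some
system of at most $9rn+11r^{d/e}$ equations is $r$-recovering at every order $k\ge k_0$.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:force} with $t=e$, and Lemma~\ref{lem:sep}, to
\[
\sV=\{(z_1^{\otimes e},\dots,z_{2r}^{\otimes e}):z_i\in\re^n\},\qquad D=2rn .
\]
Take the union of the two systems. Since $2\le d/e\le3$, its size is at most
\[
3(2rn+r^2)+3rn+8r^{d/e}\le9rn+11r^{d/e}.
\]
Let $\mA$ have length at most $r$, and let $J$ be given by Lemma~\ref{lem:force}. Let
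$Y\subseteq\re^n$ be the real zero set of $J$, and put $U=\spn\{z^{\otimes e}:z\in Y\}$.
By part (b) of that lemma, $\dim U<2r$. Hence $U=\spn v$ for some $v\in\sV$. Let $w$ be
feasible for \eqref{relax}. By Lemma~\ref{lem:sep}, it suffices to show that
$U_e(\mT(w))\subseteq U$.

First, $\langle p^2,w\rangle=0$ for all $p\in J$ when $k\ge e+2$. For even $d$, this is
part (a). For odd $d$, part (a) gives $\langle x_ip^2,w\rangle=0$ for each $i$. Then
\eqref{CS} gives $\langle x_i^2p^2,w\rangle=0$. Sum over $i$ and use the sphere
constraint.

Now let $q\in H_e$ annihilate $U$, so that $q$ vanishes on $Y$. The real Nullstellensatz
gives an identity
\[
q^{2a}+\sigma=\sum_ih_ip_i ,
\]
where $\sigma$ is SOS and the $p_i\in J$ form a basis of $\spn J$. The degrees of all
terms can be bounded in terms of the number of variables and the number and degrees of the
polynomials $q,p_i$ \cite{LPR}. So they are bounded in terms of $n$ and $e$. After
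multiplying by an even power of $q$, we may assume that $a$ is a power of two, with a
bound of the same kind. Take $k_0$ larger than this bound and than $d+2$.

For $k\ge k_0$, the right side has value zero on $w$, by \eqref{CS}. Both terms on the
left have nonnegative value, so $\langle q^{2a},w\rangle=0$. Repeated use of \eqref{CS}
with $h=1$ gives $\langle q^2,w\rangle=0$. One more use gives $\langle qh,w\rangle=0$ for
all $h\in H_{d-e}$. Thus $q$ annihilates $U_e(\mT(w))$, as required.
\end{proof}

The bound on $k_0$ from this proof is very large. To use the lowest order, we force the
ranks of the flattenings one degree at a time. The parametrization below is the tensor
train format \cite{Ose}.

\begin{thm}\label{thm:first}
For every $r\ge1$, some system of at most $3(d+1)rn+3d^2r^3$ equations is $r$-recovering
at every order $k\ge\lceil d/2\rceil$.
\end{thm}

\begin{proof}
Call $(v^{(1)},\dots,v^{(t)})$ a chain if $v^{(j)}\in\Sym^j(\re^n)^{2r}$ for all $j$ and,
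for $j\ge2$, the entries of $v^{(j)}$ lie in $\spn v^{(j-1)}\otimes\spn v^{(1)}$. Each
step with $j\ge2$ is described by $(2r)^3$ coefficients. So the set $\sV_t$ of last
tuples $v^{(t)}$ of chains is semialgebraic, with dimension at most
\[
D_t=2rn+8(t-1)r^3 .
\]
Take the systems of Lemma~\ref{lem:force} for $\sV_1,\dots,\sV_e$, together with the
system of Lemma~\ref{lem:sep} for $\sV_e$. The total size is at most
\[
\sum_{t=1}^e3(D_t+r^2)+D_e+rn+8r^3\le(6e+3)rn+12e^2r^3\le3(d+1)rn+3d^2r^3 .
\]

Let $\mA$ have length at most $r$, let $w$ be feasible, and put $\mB=\mT(w)$. We show by
induction that $\dim U_t(\mB)<2r$ for $t=1,\dots,e$. Suppose this holds for all $j<t$, and
choose a $2r$-tuple $v^{(j)}$ spanning $U_j(\mB)$ for each such $j$. By \eqref{chain},
every $2r$-tuple $v$ from $U_t(\mB)$ extends these tuples to a chain, so $v\in\sV_t$. Let
$J$ be the set given by Lemma~\ref{lem:force} for $\sV_t$. By part (a) and
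Lemma~\ref{lem:ker}, $J$ annihilates $U_t(\mB)$. By part (b), $v$ is dependent. This
completes the induction.

It follows that $U_e(\mB)$ is spanned by a tuple in $\sV_e$. Lemma~\ref{lem:sep} gives
$\mB=\mA$.
\end{proof}

In both theorems, the bad choices of the forms $p_{ja}$ and of the forms in
Lemma~\ref{lem:sep} have measure zero. Choosing them with Gaussian coefficients
gives a valid system with probability one.

\section{The least number of equations}\label{sec:lower}

In this section $K$ is solid. Let $\Omega\subseteq\re^n\setminus\{0\}$ be the open cone
over the interior of $K$. The lower bound comes from short tensors that are interior
points of large subcones. We start with a small point set. Its construction from BCH
codes follows Kuperberg's cubature formulas \cite{Kup}.

\begin{lem}\label{lem:design}
For $\ell\ge1$, there is a set $T\subseteq\re^\ell$ with $|T|\le(4e\ell)^e$ such that no
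nonzero polynomial of degree at most $2e+1$ is nonnegative on $\re^\ell$ and vanishes
on~$T$.
\end{lem}

\begin{proof}
For every $N\ge1$, there are $N$ uniform random bits, any $2e$ of which are independent,
on a probability space with at most $(2N)^e$ points \cite{ABI}. Take $N=2e\ell$, and split
the bits into $\ell$ blocks of size $2e$. Let $Z\in\re^\ell$ be the vector of block sums,
and let $T$ be its set of values.

A polynomial $p$ as in the statement has even degree, so $\deg(p)\le2e$. Also
$\Ex\,p(Z)=0$. This expectation does not change if the bits are made fully independent.
Hence $p$ vanishes on $\{0,1,\dots,2e\}^\ell$, and so $p=0$.
\end{proof}

\begin{lem}\label{lem:interior}
Let $1\le r\le n^e$ and $\ell=\lfloor r^{1/e}/(4e)\rfloor$. There are a proper subspace
$L\subset\re^n$ of dimension $\ell+1$ and a tensor $\mA\in\cone_d(K)$ of length at most
$r$ such that $\mA$ is an interior point, in $\Sym^d(L)$, of the convex cone generated by
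$\{u^{\otimes d}:u\in L\cap\Omega\}$.
\end{lem}

\begin{proof}
Since $\ell\le n/4$ and $n\ge2$, we have $\ell+1<n$. Choose independent vectors
$u_0,v_1,\dots,v_\ell$ with $u_0\in\Omega$, and let $L$ be their span. If $\ell=0$, take
$\mA=u_0^{\otimes d}$. Otherwise put $u(z)=u_0+\sum_iz_iv_i$, and choose $\delta>0$ such
that $u(z)\in\Omega$ for $\|z\|\le\delta$. Let $T$ be as in Lemma~\ref{lem:design}, so
$|T|\le r$. For small $\eps>0$, the tensor
\[
\mA_\eps=\sum_{z\in T}u(\eps z)^{\otimes d}
\]
lies in the cone. If it is a boundary point, a supporting hyperplane gives a nonzero form
$f$ of degree $d$ on $L$, nonnegative on $L\cap\Omega$, with
$\langle f,\mA_\eps\rangle=0$. Then $p_\eps(z)=f(u(\eps z))$ is a nonzero polynomial of
degree at most $d$. It vanishes on $T$ and is nonnegative for $\|z\|\le\delta/\eps$.

Suppose this happens for a sequence $\eps\to0$. Normalize the coefficient vectors of the
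$p_\eps$ and pass to a convergent subsequence. The limit contradicts
Lemma~\ref{lem:design}.
\end{proof}

\begin{thm}\label{thm:lower}
If $K$ is solid and $1\le r\le n^e$, then every $r$-recovering system has at least
$c_d(rn+r^{d/e})$ equations.
\end{thm}

\begin{proof}
Let the system have size $m$, and take $\ell,L,\mA$ from Lemma~\ref{lem:interior}. If the
system annihilates a nonzero $\mX\in\Sym^d(L)$, then $\mA+t\mX$ is a second solution in
$\cone_d(K)$ for small $t\neq0$. Therefore
\[
m\ge\binom{\ell+d}{d}\ge\frac{(\ell+1)^d}{d!}\ge\frac{r^{d/e}}{(4e)^d\,d!}.
\]
If $r\ge n$, then $rn\le r^{d/e}$, and we are done.

Let $r\le n$. The equations are injective on the set of tensors
$\sum_{i=1}^ra_i^{\otimes d}$ with $a_i\in\Omega$. So $m$ is at least the dimension of this
set. The linear map $\mX\mapsto(\langle\theta_1x_jx_l,\mX\rangle)_{j,l}$ sends such a
tensor to $\sum_i\theta_1(a_i)a_ia_i^T$. Since $\theta_1>0$ on the cone $\Omega$, the image
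is $\{VV^T:V\in\Omega^r\}$. A matrix $V$ of rank $r$ is determined by $VV^T$ up to an
orthogonal $r\times r$ factor. Hence $m\ge rn-\binom r2\ge rn/2$.
\end{proof}

For $r\ge n^e$, the least number of equations has the order $n^d$ of the full dimension,
by the case $r=n^e$. For $d=3$, the obstruction already occurs at typical tensors.

\begin{exm}
Let $u_1,\dots,u_r$ be independent vectors with positive entries, let $L$ be their span,
and put $\mA=\sum_iu_i^{\otimes3}$. Use coordinates $y$ on $L$ dual to the $u_i$. Suppose
a cubic form on $L$ is nonnegative on the positive vectors of $L$ and vanishes at all
$u_i$. Its gradient vanishes at each $u_i$, so it has no terms $y_i^3$ or $y_i^2y_j$. Its
Hessian at $u_i$ is then positive semidefinite with zero diagonal, hence zero. So it has
no terms $y_iy_jy_l$ either.

Thus $\mA$ is an interior point of the CP tensors in $\Sym^3(L)$. Any system whose only CP
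solution is $\mA$ has at least $\binom{r+2}3$ equations. For $r=n=20$, this is the full
dimension $1540$, although $800$ generic equations distinguish the CP tensors of length at
most $20$ from one another.
\end{exm}

\section{Recovery from random equations}\label{sec:gauss}

In this section $d=2e\ge4$. We view tensors of order $d$ as matrices acting on
$(\re^n)^{\otimes e}$. The trace is $\tr\mX=\langle f_0,\mX\rangle$, where $f_0=\|x\|^d$.
Minimizing the trace corresponds to the objective $R=1$. A \emph{standard Gaussian tensor}
in $\Sym^d(\re^n)$ is the symmetrization of an array of independent standard normal
entries.

\begin{thm}\label{thm:gauss}
Let $d\ge4$ be even and $1\le r\le n$. Let $\mF_1,\dots,\mF_m$ be independent standard
Gaussian tensors, with forms $f_1,\dots,f_m$.
\begin{enumerate}[label=(\roman*)]
\item Suppose $m\ge C_d(r^{2-2/d}n+r^3)$. With probability at least $1-\exp(-m/32)$,
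\[
\|\mB-\mA\|^2\le\frac4m\sum_{i=1}^m\langle\mF_i,\mB-\mA\rangle^2
\]
for all $\mA,\mB\in\cone_d(K)$ such that $\mA$ has length at most $r$ and
$\tr\mB\le\tr\mA$. In particular, $f_0,f_1,\dots,f_m$ is $r$-recovering, and minimizing the
trace over $\cone_d(K)$ subject to \eqref{eqs} recovers every such $\mA$.

\item Suppose $K$ is solid and $m<c_d(r^{2-2/d}n+r^3)$. Then $f_0,f_1,\dots,f_m$ is almost
surely not $r$-recovering. This holds whenever $(\mF_1,\dots,\mF_m)$ has a joint density.
\end{enumerate}
\end{thm}

\subsection*{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}(ii)]
Let $V=\spn\{f_0,\dots,f_m\}$. Suppose the system is $r$-recovering and $V\ne H_d$. We
claim that for every $\mA$ of length at most $r$,
\begin{equation}\label{cert}
\text{some nonzero $f\in V$ is nonnegative on $K$ and has $\langle f,\mA\rangle=0$.}
\end{equation}
The cone $\cone_d(K)$ has interior points because $K$ is solid. The affine space
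$\mA+V^\perp$ has positive dimension and meets the cone in one point, so it misses the
interior. A separating hyperplane gives \eqref{cert}. We contradict \eqref{cert} in two
ways.

First, take $\ell,L,\mA$ from Lemma~\ref{lem:interior}. A form $f$ as in \eqref{cert}
vanishes on $L$, since $\mA$ is an interior point. The points of $L\cap\Omega$ are then
local minimizers of $f$ on $\re^n$. So $\nabla f$ vanishes there, and hence on all of $L$.
The forms that vanish on $L$ together with their gradients form a subspace
$F\subseteq H_d$. It is nonzero, since $L$ is proper, and its codimension is
\[
N_1=\binom{\ell+d}{d}+(n-\ell-1)\binom{\ell+d-1}{d-1}
\ge\frac nd\binom{\ell+d-1}{d-1}\ge c_d\,r^{2-2/d}n .
\]
Suppose $m<N_1$. Since $f_0\notin F$, the forms $f_0,\dots,f_m$ are almost surely
independent modulo $F$. Then $V\cap F=0$ and $V\ne H_d$, which contradicts \eqref{cert}.

Second, choose independent vectors $u_0,v_1,\dots,v_{r-1}$ with $u_0\in\Omega$, and put
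$u(z)=u_0+\sum_iz_iv_i$. Send $f\in H_d$ to the Taylor polynomial of degree three of
$f(u(z))$ at $z=0$. This map is onto a space of dimension $N_2=\binom{r+2}3<\dim H_d$, and
it does not annihilate $f_0$. Suppose $m<N_2$. Then $V\neq H_d$, and the map is almost
surely injective on $V$.

Let $T\subset\re^{r-1}$ be the vertex set of a simplex. For small $\eps>0$, apply
\eqref{cert} to $\sum_{z\in T}u(\eps z)^{\otimes d}$ to get $g_\eps\in V$ of norm one. In
$g_\eps(u(\eps z))$, the terms of degree at most three have norm at least a constant times
$\eps^3$, by injectivity. The other terms have norm $O(\eps^4)$. Normalize, and let
$\eps\to0$ along a subsequence. The limit is a nonzero polynomial of degree at most three
that is nonnegative on $\re^{r-1}$ and vanishes on $T$. It must have degree at most two,
so its zero set is an affine subspace. This subspace contains $T$, a contradiction.

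Thus the system almost surely fails when $m<\max\{N_1,N_2\}$.
\end{proof}

\subsection*{The upper bound}

Let $\sP$ be the set of orthogonal projectors of $(\re^n)^{\otimes e}$ onto the spaces
$\spn\{u_1^{\otimes e},\dots,u_r^{\otimes e}\}$, where the $u_i$ are unit vectors, not
necessarily distinct. For $P\in\sP$ and $Q=I-P$, put
\[
\Phi_P(\mX)=(Q\otimes Q)\mX=Q\mX Q .
\]
Let $L=\spn\{u_1,\dots,u_r\}$. For $S\subseteq[d]$, let $\mX_S$ be the orthogonal
projection of $\mX$ onto the tensor product with $L^\perp$ in the slots of $S$ and $L$ in
the other slots. These projections commute with $\Phi_P$, because the range of $P$ lies in
$L^{\otimes e}$.

The main step is to show that, on symmetric tensors, $\Phi_P$ has few small singular
values. The bound does not depend on the position of the $u_i$. Put
\[
\eta_0=\frac1{8e^2},\qquad \eta^2=\frac{\min\{2^{-d},\eta_0^2\}}{\log_2(2r)} .
\]

\begin{lem}\label{lem:spec}
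For every $P\in\sP$, the quadratic form $\|\Phi_P\mX\|^2$ on $\Sym^d(\re^n)$ has at most
$C_d(r^{2-2/d}n+r^3)$ eigenvalues smaller than $\eta^2$.
\end{lem}

\begin{proof}
Split $\Sym^d(\re^n)$ into the subspaces on which $\mX=\sum_{|S|=j}\mX_S$, for
$j=0,\dots,d$. They are orthogonal for both the inner product and the quadratic form, so we
treat them separately. By symmetry, $\|\mX_S\|$ depends only on $|S|$.

\emph{The case $j\ge2$.} Choose $S$ of size $j$ that meets both halves of $[d]$. Then
$\Phi_P\mX_S=\mX_S$, so $\|\Phi_P\mX\|^2\ge2^{-d}\|\mX\|^2$. There are no small
eigenvalues.

\emph{The case $j=1$.} The map $\mX\mapsto\sqrt d\,\mX_{\{d\}}$ is an isometry onto
$\Sym^{d-1}(L)\otimes L^\perp$. The operator $\Phi_P$ commutes with permutations within
each half and with the exchange of the halves. Hence
\[
\|\Phi_P\mX\|^2=d\,\|\Phi_P\mX_{\{d\}}\|^2=d\,\|(Q\otimes I)\mX_{\{d\}}\|^2 .
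\]
So the form is a direct sum of $\dim L^\perp$ copies of the form
$\|(Q\otimes I)\,\cdot\,\|^2$ on $\Sym^{d-1}(L)$. We have $\dim L\le r$ and
$r^{e\eta^2}\le2$. By Lemma~\ref{lem:ent}, each copy has at most
$(4r)^{(d-1)/e}=(4r)^{2-2/d}$ small eigenvalues.

\emph{The case $j=0$.} Work in $L^{\otimes d}$, with the slots labeled modulo $d$. Let
$A_i$ act as $P$ on the slots $i+1,\dots,i+e$ and as the identity on the others. The
projectors $A_i$ and $A_{i+e}$ act on complementary slots, so they commute. The projectors
$A_{i-1}$ and $A_{i+e}$ share only slot $i$, and together they miss only slot $i+e$. Let
$P_1$ be the partial trace of $P$ onto one slot. It is positive semidefinite with trace at
most $r$. Thus
\[
\|A_{i-1}A_{i+e}\|^2=\tr(A_{i-1}A_{i+e})=(\dim L)\tr(P_1^2)\le r^3,
\qquad\|A_0A_e\|^2\le r^2 .
\]
Consequently the quadratic form
\[
\Gamma(\mX)=\|A_0A_e\mX\|^2+\sum_{i=1}^e\|A_{i-1}A_{i+e}(I-A_i)\mX\|^2
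\]
has trace at most $(e+1)r^3$. Suppose there are more than $(e+1)r^3/\eta_0^2$ small
eigenvalues. Then there is a unit tensor $\mX\in\Sym^d(L)$ with $\|\Phi_P\mX\|\le\eta_0$ and
$\Gamma(\mX)\le\eta_0^2$.

The tensor $\mX$ is invariant under cyclic shifts. So $\|A_i\mX\|$ does not depend on $i$,
and $\|(I-A_{i+e})(I-A_i)\mX\|\le\eta_0$ for all $i$. Together with the bound on $\Gamma$,
this gives $\|A_{i-1}(I-A_i)\mX\|\le2\eta_0$ for $1\le i\le e$. Therefore
\[
\|A_{i-1}\mX-A_i\mX\|^2=2\langle\mX,A_{i-1}(I-A_i)\mX\rangle\le4\eta_0 .
\]
By the triangle inequality, $\|(A_0-A_e)\mX\|^2\le4e^2\eta_0=1/2$. The commuting projectors
$A_0,A_e$ satisfy
\[
I=(I-A_0)(I-A_e)+(A_0-A_e)^2+A_0A_e .
\]
Evaluating at $\mX$ gives $1\le2\eta_0^2+1/2$, which is false.
\end{proof}

We also need a covering bound for polynomial images. Bounds of this kind appear in
\cite{ZK}. We include a short proof of a version without dependence on the ambient
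dimension.

\begin{lem}\label{lem:cover}
Let $g:\re^\kappa\to\re^N$ be a nonzero polynomial map of degree at most $\Delta$, where
$\Delta\ge1$, and let $\Sigma=\{g(z)/\|g(z)\|:g(z)\ne0\}$. For $0<\eps\le1$, the set
$\Sigma$ contains an $\eps$-net of size at most $\exp(C\kappa\log(2\Delta/\eps))$. If $G$ is
a centered Gaussian vector with covariance $\preceq I$, then
\[
\Ex\sup_{v\in\Sigma}\langle G,v\rangle\le C\sqrt{\kappa\log(2\Delta)} .
\]
\end{lem}

\begin{proof}
Take $M$ points of $\Sigma$ at mutual distances at least $\eps$. A random hyperplane
through the origin separates a given pair with probability at least $\eps/\pi$. By the
union bound, some $h=\max\{\kappa,\lceil(2\pi/\eps)\log M\rceil\}$ hyperplanes avoid all the
points and separate all pairs. Warren's theorem \cite{War} says that $h\ge\kappa$
polynomials of degree at most $\Delta$ in $\kappa$ variables have at most
$(11\Delta h/\kappa)^\kappa$ strict sign patterns. For $y=(\log M)/\kappa$, we get
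$\exp(y)\le11\Delta(1+2\pi y/\eps)$. Hence $y\le C\log(2\Delta/\eps)$. A maximal separated
set is a net, which proves the first claim. The second follows from Dudley's entropy
integral \cite[Chapter 8]{Ver}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}(ii) is complete. Proof of Theorem~\ref{thm:gauss}(i)]
It suffices to treat the case where $K$ is the whole sphere. Let $\sD$ be the set of unit
tensors $\mX=\mB-\mA$, with $\mA,\mB$ as in the statement. Put
$\omega=\Ex\sup_{\mX\in\sD}\langle\mG,\mX\rangle$ for a standard Gaussian tensor $\mG$.
Gordon's theorem \cite{Gor} (see also \cite{CRPW}) states that, with probability at least
$1-\exp(-t^2/2)$,
\[
\inf_{\mX\in\sD}\Big(\sum_{i=1}^m\langle\mF_i,\mX\rangle^2\Big)^{1/2}\ge\sqrt{m-1}-\omega-t .
\]
We take $t=\sqrt m/4$. It then suffices to prove
\begin{equation}\label{width}
\omega^2\le C_d(r^{2-2/d}n+r^3).
\end{equation}
For each $\mX\in\sD$, fix a representation $\mB-\mA$. Let $P,Q,L$ come from the decomposing
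vectors $u_i$ of $\mA$, and write $\mB=\sum_l\beta_ly_l^{\otimes d}$ with $\beta_l>0$ and
$\|y_l\|=1$.

\emph{Step 1: the positive part.} Since $\Phi_P\mA=0$ and $\tr\mX\le0$,
\begin{equation}\label{mass}
\Phi_P\mX=\sum_l\beta_l(Qy_l^{\otimes e})(Qy_l^{\otimes e})^T,\qquad
\tau\coloneqq\tr\Phi_P\mX=\tr\mX-\langle P,\mX\rangle\le\sqrt r .
\end{equation}
Let $\Sigma$ be the set of all matrices of norm one of the form
\[
\gamma\sum_{j=1}^rv_jv_j^T,\qquad
v_j=\alpha_jz_j^{\otimes e}+\sum_{i=1}^r\alpha_{ji}a_i^{\otimes e},
\]
with arbitrary real scalars and arbitrary vectors $z_j,a_i\in\re^n$. This parametrization
has degree $d+3$ and at most $5rn$ variables.

We use Maurey's sampling argument \cite{Pis}. If $\tau>0$, then \eqref{mass} writes
$\Phi_P\mX=\tau\,\Ex(vv^T)$, where $v$ is a random unit multiple of some
$Qy_l^{\otimes e}$. For independent copies $v_1,\dots,v_r$, put
$W=(\tau/r)\sum_jv_jv_j^T$. Then $W/\|W\|\in\Sigma$, $\Ex W=\Phi_P\mX$, and
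$\Ex\|W\|^2\le\|\Phi_P\mX\|^2+\tau^2/r\le2$. Since $\Sigma=-\Sigma$, every matrix $Z$
satisfies
\begin{equation}\label{maurey}
\langle Z,\Phi_P\mX\rangle\le\sqrt2\,\sup_{W\in\Sigma}\langle Z,W\rangle .
\end{equation}
This is also true if $\tau=0$.

\emph{Step 2: changing the projector.} Let $\Sigma_1$ be the set of tensor products of $d$
unit vectors. Let $\|\cdot\|_*$ be the norm whose unit ball is the convex hull of
$\Sigma_1$, and use the same notation for tensors of order $e$. If $y$ is a unit vector with
component $y^\perp$ in $L^\perp$, then
\[
\|Qy^{\otimes e}\|^2\ge1-(1-\|y^\perp\|^2)^e\ge\|y^\perp\|^2 .
\]
For $|S|\ge2$ we have $\mX_S=\mB_S$, so \eqref{mass} gives
$\|\mX_S\|_*\le\sum_l\beta_l\|y_l^\perp\|^2\le\sqrt r$. For $|S|\le1$, expand $d-1$ slots
outside $S$ in an orthonormal basis of $L$. This writes $\mX_S$ as a sum of at most
$r^{d-1}$ orthogonal product tensors, so $\|\mX_S\|_*\le r^{(d-1)/2}$. Hence
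$\|\mX\|_*\le2^dr^e$.

Let $P'\in\sP$, with corresponding $Q'$ and $L'$. The range of $P-P'$ lies in
$(L+L')^{\otimes e}$. So for a product $a$ of $e$ unit vectors,
\[
\|(P-P')a\|_*\le(2r)^{e/2}\|P-P'\|,\qquad \|Qa\|_*,\ \|Q'a\|_*\le1+r^{e/2}.
\]
Since $\Phi_{P'}-\Phi_P=(P-P')\otimes Q'+Q\otimes(P-P')$, we obtain
\begin{equation}\label{pert}
\|(\Phi_{P'}-\Phi_P)\mX\|_*\le C_d\,r^d\,\|P-P'\| .
\end{equation}

Each member of $\sP$ of rank $\rho$ has norm $\sqrt\rho$. It is a positive multiple of
$V\operatorname{adj}(V^TV)V^T$ for some
$V=[u_1^{\otimes e},\dots,u_\rho^{\otimes e}]$. This expression has degree $d\rho$ in
$\rho n$ variables. Apply Lemma~\ref{lem:cover} for each $\rho\le r$. It follows that $\sP$
contains an $r^{-d}$-net $\mathscr N$ with
\[
\log|\mathscr N|\le C_d\,rn\log(2r).
\]

\emph{Step 3: one point of the net.} Fix $P'\in\mathscr N$. Let $\sD(P')$ be the set of
$\mX\in\sD$ whose projector satisfies $\|P-P'\|\le r^{-d}$. We discard the points $P'$ for
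which this set is empty. Let $\Pi$ project $\Sym^d(\re^n)$ onto the eigenspaces of
$\Phi_{P'}^*\Phi_{P'}$ with eigenvalues less than $\eta^2$. Inverting $\Phi_{P'}$ on the
other eigenspaces gives a linear map $\Psi$, of operator norm at most $1/\eta$, with
\[
\mX=\Pi\mX+\Psi\Phi_{P'}\mX\qquad\text{for all }\mX\in\Sym^d(\re^n).
\]
The Gaussian matrix $Z=\eta\Psi^*\mG$ has covariance $\preceq I$. By \eqref{maurey} and
\eqref{pert}, every $\mX\in\sD(P')$ satisfies
\[
\langle\mG,\mX\rangle\le\|\Pi\mG\|+\frac{\sqrt2}{\eta}\sup_{W\in\Sigma}\langle Z,W\rangle
+\frac{C_d}{\eta}\sup_{W\in\Sigma_1}\langle Z,W\rangle .
\]
Lemma~\ref{lem:spec} bounds $\Ex\|\Pi\mG\|^2=\operatorname{rank}\Pi$. By
Lemma~\ref{lem:cover}, the two suprema have expectations at most $C_d\sqrt{rn}$. Thus
\[
\Ex\sup_{\mX\in\sD(P')}\langle\mG,\mX\rangle
\le C_d\sqrt{r^{2-2/d}n+r^3}+C_d\sqrt{rn\log(2r)} .
\]

\emph{Step 4: all points of the net.} Each supremum over $\sD(P')$ is a $1$-Lipschitz
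function of $\mG$. By Gaussian concentration, the expectation of their maximum exceeds the
largest of their expectations by at most $\sqrt{2\log|\mathscr N|}$. The sets $\sD(P')$
cover $\sD$, so
\[
\omega^2\le C_d\big(r^{2-2/d}n+r^3+rn\log(2r)\big).
\]
For $d\ge4$ we have $r\log(2r)\le Cr^{2-2/d}$. This proves \eqref{width}.
\end{proof}

\section{Conclusion}

For solid $K$ and $r\le n^e$, the least size of an $r$-recovering system has order
$rn+r^{d/e}$, and Moment-SOS relaxations of high order attain it. For even $d\ge4$ and
$r\le n$, Gaussian equations with known trace have the threshold $r^{2-2/d}n+r^3$. Both
statements are sharp up to factors depending only on $d$.

Two questions are left open. For $d\ge4$ and $r$ much larger than $\sqrt n$, we do not know
whether a relaxation of order independent of $n$ can attain the optimal count. Our bound for
the lowest order has $r^3$ in place of $r^{d/e}$. We also have not determined the Gaussian
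threshold for odd $d$ or for $r>n$.

\begin{thebibliography}{99}

\bibitem{ABI} N. Alon, L. Babai and A. Itai,
A fast and simple randomized parallel algorithm for the maximal independent set problem,
\emph{Journal of Algorithms}, \textbf{7}(1986), 567--583.

\bibitem{Amir} T. Amir, S. Gortler, I. Avni, R. Ravina and N. Dym,
Neural injective functions for multisets, measures and graphs via a finite witness theorem,
\emph{NeurIPS}, 2023.

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy,
\emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{CP11} E. Cand\`es and Y. Plan,
Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy
random measurements,
\emph{IEEE Transactions on Information Theory}, \textbf{57}(2011), 2342--2359.

\bibitem{CHST} C. Carmeli, T. Heinosaari, J. Schultz and A. Toigo,
Tasks and premises in quantum state determination,
\emph{Journal of Physics A}, \textbf{47}(2014), 075302.

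\bibitem{CRPW} V. Chandrasekaran, B. Recht, P. Parrilo and A. Willsky,
The convex geometry of linear inverse problems,
\emph{Foundations of Computational Mathematics}, \textbf{12}(2012), 805--849.

\bibitem{FS} M. Forbes and A. Shpilka,
On identity testing of tensors, low-rank recovery and compressed sensing,
\emph{STOC}, 2012.

\bibitem{Gor} Y. Gordon,
On Milman's inequality and random subspaces which escape through a mesh in $\re^n$,
\emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 1317,
Springer, 1988, 84--106.

\bibitem{HNW} L. Huang, J. Nie and J. Wang,
Moment-SOS relaxations for moment and tensor recovery problems,
arXiv:2404.18332, 2024.

\bibitem{KW} G. Kalai and A. Wigderson,
Neighborly embedded manifolds,
\emph{Discrete and Computational Geometry}, \textbf{40}(2008), 319--324.

\bibitem{Kiz} E. C. K{\i}z{\i}lda\u{g},
Information-theoretic guarantees for recovering low-rank tensors from symmetric rank-one
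measurements, arXiv:2502.05134, 2025.

\bibitem{Kup} G. Kuperberg,
Numerical cubature using error-correcting codes,
\emph{SIAM Journal on Numerical Analysis}, \textbf{44}(2006), 897--907.

\bibitem{LR} E. Lieb and M. B. Ruskai,
Proof of the strong subadditivity of quantum-mechanical entropy,
\emph{Journal of Mathematical Physics}, \textbf{14}(1973), 1938--1941.

\bibitem{LPR} H. Lombardi, D. Perrucci and M.-F. Roy,
An elementary recursive bound for effective Positivstellensatz and Hilbert's 17th problem,
\emph{Memoirs of the AMS}, \textbf{263}(2020), no.~1277.

\bibitem{Mac} F. S. Macaulay,
Some properties of enumeration in the theory of modular systems,
\emph{Proceedings of the London Mathematical Society}, \textbf{26}(1927), 531--555.

\bibitem{MHWG} C. Mu, B. Huang, J. Wright and D. Goldfarb,
Square deal: lower bounds and improved relaxations for tensor recovery,
\emph{ICML}, 2014.

\bibitem{Nie} J. Nie, \emph{Moment and Polynomial Optimization}, SIAM, 2023.

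\bibitem{Ose} I. Oseledets, Tensor-train decomposition,
\emph{SIAM Journal on Scientific Computing}, \textbf{33}(2011), 2295--2317.

\bibitem{Pis} G. Pisier, Remarques sur un r\'esultat non publi\'e de B. Maurey,
\emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem{RYC} G. Raskutti, M. Yuan and H. Chen,
Convex regularization for high-dimensional multiresponse tensor regression,
\emph{Annals of Statistics}, \textbf{47}(2019), 1554--1584.

\bibitem{RS} H. Rauhut and \v{Z}. Stojanac,
Tensor theta norms and low rank recovery, arXiv:1505.05175, 2015.

\bibitem{SRT} P. Shah, N. Rao and G. Tang,
Optimal low-rank tensor recovery from separable measurements: four contractions suffice,
preprint, 2015.

\bibitem{Vas} V. A. Vassiliev,
On $r$-neighborly submanifolds in $\re^N$, arXiv:1407.7240.

\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability},
Cambridge University Press, 2018.

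\bibitem{War} H. E. Warren,
Lower bounds for approximation by nonlinear manifolds,
\emph{Transactions of the AMS}, \textbf{133}(1968), 167--178.

\bibitem{ZK} Y. Zhang and J. Kileel,
Covering number of real algebraic varieties and beyond: improved bounds and applications,
preprint, 2023.

\bibitem{ZF} A. Zhou and J. Fan,
Completely positive tensor recovery with minimal nuclear value,
\emph{Computational Optimization and Applications}, \textbf{70}(2018), 419--441.

\end{thebibliography}
\end{document}
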